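# FROM LOCAL TO GLOBAL OPTIMALITY OF LP MINIMIZATION: CONTINUATION RECOVERS A FIXED SPARSE SIGNAL FROM K + O(log² N) COLUMN-SCALED RANDOM MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $K$-sparse signal in $\mathbb R^N$ is a local optimum of $\ell_p$ minimization, $0<p<1$, as soon as there are $K$ generic measurements. This helps only if a descent method can be brought near the signal. We study the usual heuristic for doing so: halve a smoothing parameter, descend to an arbitrary stationary point, and repeat. For a fixed signal and $M$ i.i.d. sub-Gaussian measurements, it succeeds with high probability if $M\ge k_j+CK_j\log(eN/K_j)$ for every octave $j$. Here $K_j$ counts the entries with magnitude in that octave, and $k_j$ counts the larger entries. For Gaussian matrices and large $N/K$, the same condition with a smaller constant is necessary even for global $\ell_p$ minimization. If the columns are randomly rescaled and decoding uses the rescaled variables, any fixed $K$-sparse signal is recovered with high probability from $K+m$ measurements, for any $m\ge C\log^2(eN)$. No prior on the amplitudes is needed, and noise is amplified by at most $C(1+K/m)^{C\log(eN/m)}$.

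***Index Terms*—** Sparse recovery, $\ell_p$ minimization, continuation, reweighted $\ell_1$ minimization, local optimality, global optimality.

## 1. INTRODUCTION

Sparse recovery asks for a vector $\mathbf x^*\in\mathbb R^N$ with $K$ nonzero entries, given $\mathbf y=\mathbf A\mathbf x^*$ with $\mathbf A\in\mathbb R^{M\times N}$ and $M<N$. Finding the sparsest solution is NP-hard in general [1]. Minimizing the $\ell_1$ norm is tractable, but with a Gaussian matrix it needs on the order of $K\log(N/K)$ measurements, whatever the magnitudes of the entries [2]. The hope of using fewer motivates $\ell_p$ minimization,

$$\operatorname*{argmin}_{\mathbf x}\|\mathbf x\|_p^p\ \text{ subject to }\ \mathbf A\mathbf x=\mathbf y,\qquad 0<p<1.\tag{1}$$

Chen and Gu [3] proved that $\mathbf x^*$ is a local optimum of (1) whenever every $K$ columns of $\mathbf A$ are independent. For a generic matrix this means only $M\ge K$. They observed that recovery then depends on a good initialization, and they showed that global optima of a smoothed problem approach $\mathbf x^*$ under a null space condition. Their results leave a practical question. Can a local method that starts far from the signal succeed with $M$ close to $K$?

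Guarantees for the global optimum [4, 5] do not answer it. In practice, (1) is smoothed and solved by reweighting, often with a decreasing smoothing parameter [4, 6, 7]. Local convergence is known under a null space property [8], and two rounds of reweighting improve on the $\ell_1$ threshold for certain amplitude distributions [9]. Message passing analyses [10, 11] also find gains, and [10] reaches $M\approx K$ given a good initialization. Decaying magnitudes are known to help [12], and sparse Bayesian learning has no spurious minima when all consecutive magnitudes are sufficiently far apart [13].

Other decoders approach $M=K$ through the design of $\mathbf A$. Spatial coupling does so asymptotically when $K$ is proportional to $N$, using message passing tuned to the signal's distribution [14, 15]. Exponential power shaping does so for support detection at high signal-to-noise ratio, when the ranking of the powers is known [16]. For arbitrary signals, the tradeoff between measurements and noise amplification is known up to a constant times $\log^*K$ [17].

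This paper makes three contributions. First, we prove that continuation on the smoothed problem of [3] converges to $\mathbf x^*$, whichever stationary points the descent selects, under a condition in which the logarithmic factor is paid for only one octave of magnitudes at a time. Second, for Gaussian matrices and large $N/K$, we show that global minimization needs the same condition, up to the constant in that factor. Third, a random column scaling makes the condition hold for any fixed signal with $M=K+O(\log^2N)$. To our knowledge, this is the first guarantee for these non-convex methods with $M=(1+o(1))K$ that needs neither a good initialization nor an assumption on the amplitudes.

## 2. PRELIMINARY

Fix $p\in(0,1)$. Logarithms are natural. The vector $\mathbf h_S$ agrees with $\mathbf h$ on $S$ and vanishes elsewhere, and $\mathbf A_S$ consists of the columns indexed by $S$. We allow noise, $\|\mathbf y-\mathbf A\mathbf x^*\|_2\le\varepsilon$, and write $\Omega=\{\mathbf x:\|\mathbf A\mathbf x-\mathbf y\|_2\le\varepsilon\}$.

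**Definition 1.** (Following [3]) For $\sigma>0$, the smoothed problem is

$$\operatorname*{argmin}_{\mathbf x\in\Omega}J_\sigma(\mathbf x),\qquad J_\sigma(\mathbf x)=\sum_{i=1}^NF_\sigma(|x_i|),\qquad F_\sigma(t)=\frac{t}{(t+\sigma)^{1-p}}.\tag{2}$$

The function $F_\sigma$ is increasing, concave and subadditive, and $F_\sigma(t)\le t^p$. Its derivative $(\sigma+pt)(t+\sigma)^{p-2}$ satisfies

$$(1+t/\sigma)^{-2}\le\sigma^{1-p}F'_\sigma(t)\le(1+t/\sigma)^{p-1}.\tag{3}$$

**Definition 2.** A *continuation path* starts from any $\mathbf x^{(j_0+1)}\in\Omega$, where the integer $j_0$ satisfies $2^{j_0}\ge\|\mathbf x^{(j_0+1)}-\mathbf x^*\|_1$. For $j=j_0,j_0-1,\ldots$, set $\sigma=2^j$ and choose any $\tilde{\mathbf x}\in\Omega$ with $J_\sigma(\tilde{\mathbf x})\le J_\sigma(\mathbf x^{(j+1)})$. Then choose any

$$\mathbf x^{(j)}\in\operatorname*{argmin}_{\mathbf x\in\Omega}\sum_{i=1}^NF'_\sigma(|\tilde x_i|)\,|x_i|.\tag{4}$$

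**Remark 1.** Taking $\tilde{\mathbf x}=\mathbf x^{(j+1)}$ gives reweighted $\ell_1$ minimization, with one convex program per stage. Taking $\tilde{\mathbf x}=\mathbf x^{(j)}$ covers every method that descends from $\mathbf x^{(j+1)}$ to a *stationary point* of (2), meaning a point that solves its own program (4). Every local optimum is stationary, because the convex objective in (4), plus a constant, majorizes $J_\sigma$ and equals it at $\tilde{\mathbf x}$. Any upper bound on $\|\mathbf x^*\|_1$ is enough to choose $j_0$.

**Definition 3.** For $\mathbf x^*\ne\mathbf 0$ and $j\in\mathbb Z$, let

$$W_j=\{i:2^{j-1}<|x_i^*|\le2^j\},\qquad U_j=\{i:|x_i^*|>2^j\},$$

and put $K_j=\#W_j$ and $k_j=\#U_j$. With $\varphi(s)=s\log(eN/s)$, define

$$M_C(\mathbf x^*)=\max_{j:K_j>0}\big\{k_j+C\varphi(K_j)\big\}.\tag{5}$$

The function $\varphi$ is increasing and concave on $(0,N]$, where $\varphi(s)\ge s$. Since $\varphi(s)/\sqrt s$ increases on $(0,N/e]$,

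$$s'/s\le\big(\varphi(s')/\varphi(s)\big)^2\qquad\text{for }0<s\le s'\le N/e.\tag{6}$$

A *sub-Gaussian matrix* has i.i.d. sub-Gaussian entries of mean zero and variance one. Gaussian and random sign matrices are examples. Constants may depend on $p$ and on the sub-Gaussian norm.

**Proposition 1.** (Hanson–Wright inequality, Theorem 1.1 from [18]) Let $\mathbf g$ have independent entries of mean zero, variance one and bounded sub-Gaussian norm. For an orthogonal projector $\mathbf P$ of rank $n$ and $0<\delta\le1$,

$$\Pr\big\{\big|\|\mathbf P\mathbf g\|_2^2-n\big|>\delta n\big\}\le2e^{-c_0\delta^2n}.$$

## 3. MAIN CONTRIBUTION

We begin with an unscaled random matrix.

**Theorem 1.** There are constants $C,C',c'>0$ with the following property. Fix $\mathbf x^*$ with $K\ge1$ nonzero entries. Let $\mathbf A$ be sub-Gaussian with $M_C(\mathbf x^*)\le M\le N$, and put

$$m=M-K,\qquad \sigma_*=\frac{C'\varepsilon\sqrt{\log(eN/m)}}{m}.$$

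With probability at least $1-e^{-c'm}$, the following hold for all noise vectors of norm at most $\varepsilon$ and all continuation paths.

1) At every stage with $2^j\ge\sigma_*$,
$$\|\mathbf x^{(j)}-\mathbf x^*\|_2\le2^j\sqrt{K+M/\log(eN/M)}.$$
2) If $\varepsilon=0$, then $\mathbf x^{(j)}=\mathbf x^*$ at every stage with $2^j<\min\{|x_i^*|:x_i^*\ne0\}$.
3) If $\varepsilon=0$, then $\mathbf x^*$ is the unique global optimum of (1).

*Proof.* See Section 4.1. □

**Remark 2.** The coefficient of $k_j$ in (5) is exactly one, so each entry above the current scale costs one measurement. Equal magnitudes give the familiar $O(K\log(eN/K))$. Magnitudes spread evenly over $L\le K$ octaves give $K+O((K/L)\log(eNL/K))$. Magnitudes $a,a^2,\ldots,a^K$ with fixed $a\in(0,1)$ give $K+O(\log N)$.

**Remark 3.** When $\tilde{\mathbf x}=\mathbf x^{(j+1)}$, parts 1) and 2) use only the bounds (3) on the weights, as noted at the end of Section 4.1. They therefore also hold for the penalty (2) with $p=0$, and for the weights $1/(|\tilde x_i|+\sigma)$ of [7].

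Solving (1) globally cannot improve the form of this condition.

**Theorem 2.** There are constants $c,C_0>0$ with the following property. Fix $\mathbf x^*$ with $K\ge1$ nonzero entries and $N\ge C_0K$. Let $\mathbf A$ be standard Gaussian, $\mathbf y=\mathbf A\mathbf x^*$, and $M\le M_c(\mathbf x^*)$. With probability at least $9/10$, $\mathbf x^*$ is not a global optimum of (1).

*Proof.* See Section 4.2. □

**Remark 4.** In this setting, the thresholds for local descent and for global optimality both lie between $M_c(\mathbf x^*)$ and $M_C(\mathbf x^*)$, for every signal. The constants are not optimized.

The sensing matrix can itself spread the magnitudes. Given positive integers $K$ and $m$, and a large constant $C_1$, put

$$M=K+m,\qquad\lambda=C_1\log(eN/m),\qquad L=\lceil\lambda\log(1+K/m)\rceil.$$

Draw $b_1,\ldots,b_N$ independently from $\{0,\ldots,L-1\}$, with $\Pr\{b_i=b\}$ proportional to $(1-1/\lambda)^b$. For an independent sub-Gaussian $\mathbf G\in\mathbb R^{M\times N}$, let

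$$\mathbf A=\mathbf G\mathbf D/\sqrt M,\qquad\mathbf D=\operatorname{diag}(2^{-b_1},\ldots,2^{-b_N}).\tag{7}$$

The decoder follows a continuation path $\mathbf u^{(j)}$ for the signal $\mathbf D\mathbf x^*$, with matrix $\mathbf G$, data $\sqrt M\mathbf y$ and noise level $\sqrt M\varepsilon$. It returns $\hat{\mathbf x}=\mathbf D^{-1}\mathbf u^{(j)}$. If $\varepsilon>0$, it computes $\sigma_*$ from $m$ and this noise level, starts with $2^{j_0}\ge\sigma_*$, and stops when $\sigma_*\le2^j<2\sigma_*$.

**Theorem 3.** There are constants $C_1,C_2$ with the following property. Suppose that $m\ge C_2\log^2(eN)$ and $K+m\le N$. Fix any nonzero $\mathbf x^*$ with at most $K$ nonzero entries, and draw $\mathbf A$ from (7). With probability at least $1-1/N$, the following hold for all noise vectors of norm at most $\varepsilon$ and all continuation paths.

1) If $\varepsilon=0$, then $\hat{\mathbf x}=\mathbf x^*$ at every stage with $2^j\le2^{-L}\min\{|x_i^*|:x_i^*\ne0\}$.
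2) If $\varepsilon>0$, then
$$\|\hat{\mathbf x}-\mathbf x^*\|_2\le\Gamma\varepsilon,\qquad\Gamma=C_2(1+K/m)^{C_2\log(eN/m)}.$$

*Proof.* See Section 4.3. □

**Remark 5.** At $M=K+O(\log^2N)$, the scaling adds only $O(\log^2N)$ stages, and $\log\Gamma=O(\log^2N)$. Theorem 3 thus comes within a polylogarithmic additive term of the local optimality threshold of [3]. Geometric scaling is the power shaping idea used in [16]. Here the amplitudes are arbitrary, so the decoder does not know the ranking of the scaled entries.

**Remark 6.** Some noise amplification is unavoidable. Suppose a random matrix satisfies $\mathbb E\|\mathbf A\mathbf x\|_2^2\le\|\mathbf x\|_2^2$, as (7) does. Suppose some decoder achieves error $\Gamma\varepsilon$ for all admissible noise, with probability $3/4$ for each $K$-sparse signal.

There are at least $(N/4K)^{K/2}$ sets of size $K$ with pairwise intersections smaller than $K/2$ [19]. Their normalized indicators are more than $1$ apart. For some realization of $\mathbf A$, half of these vectors satisfy both the guarantee and $\|\mathbf A\mathbf x\|_2\le2$. The balls of radius $\varepsilon=1/(3\Gamma)$ around their images are disjoint, so comparing volumes gives

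$$(1+6\Gamma)^M\ge\tfrac12(N/4K)^{K/2}.$$

Hence, when $m/K$ is bounded below, $\log\Gamma$ in Theorem 3 is optimal up to multiplicative and additive constants. We do not claim this when $m=o(K)$.

## 4. PROOF

### 4.1. Proof of Theorem 1

For an integer $1\le r\le N$, define

$$\|\mathbf h\|_{[r]}=\sqrt r\max_{\#S\le r}\|\mathbf h_S\|_2.$$

This norm is non-decreasing in $r$ and bounds the sum of any $r$ magnitudes. The next lemma combines the block argument of [20] with projection away from a known set of columns, as in [21]. Our projector depends on $S$, so the bound also controls coordinates inside that set.

**Lemma 1.** For $0<\eta\le1/2$ there are $C_\eta,c_\eta>0$ with the following property. Fix $U$ and $r$ with $n:=M-\#U\ge C_\eta\varphi(r)$. With probability at least $1-e^{-c_\eta n}$, every $\mathbf h\in\mathbb R^N$ satisfies

$$\|\mathbf h\|_{[r]}\le\eta\|\mathbf h_{U^c}\|_1+3\sqrt{r/n}\,\|\mathbf A\mathbf h\|_2.$$

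*Proof.* Put $\delta=\eta/2$. For each $S$ of size $r$, choose a rank-$n$ orthogonal projector $\mathbf P_S$ that annihilates the columns in $U\setminus S$ and depends only on them.

Let $S'\subseteq(U\cup S)^c$ have size at most $r$, and put $\mathbf H=\mathbf P_S\mathbf A_{S\cup S'}/\sqrt n$. The columns in $S\cup S'$ are independent of $\mathbf P_S$. Applying Proposition 1 on a $1/4$-net of the unit sphere gives $\|\mathbf H^{\mathsf T}\mathbf H-\mathbf I\|_2\le\delta$, except with probability $2\cdot9^{2r}e^{-c_0\delta^2n/4}$. There are at most $(eN/r)^{2r}$ pairs $(S,S')$. For large $C_\eta$, the bound therefore holds for all pairs with the stated probability.

Given $\mathbf h$, let $S$ index its $r$ largest magnitudes. Split $(U\cup S)^c$ into blocks $S_1,S_2,\ldots$ of size $r$, in decreasing order of magnitude, with the last block possibly smaller. Then

$$\sum_{l\ge1}\|\mathbf h_{S_l}\|_2\le\|\mathbf h_S\|_2+\|\mathbf h_{U^c}\|_1/\sqrt r.$$

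We have $\mathbf P_S\mathbf A\mathbf h=\mathbf P_S\mathbf A\mathbf h_S+\sum_l\mathbf P_S\mathbf A\mathbf h_{S_l}$. Taking the inner product with $\mathbf P_S\mathbf A\mathbf h_S/n$ yields

$$(1-\delta)\|\mathbf h_S\|_2\le\sqrt{(1+\delta)/n}\,\|\mathbf A\mathbf h\|_2+\delta\sum_{l\ge1}\|\mathbf h_{S_l}\|_2.$$

The two displays and $1-2\delta\ge1/2$ prove the lemma. □

*Proof of Theorem 1.* Set

$$\theta=2^{(1-p)/2},\qquad B=\max\Big\{\frac1{1-2^{-p}},\frac{\theta^2}{\theta-1}\Big\},\qquad\eta=\frac1{8(7B+300)},$$

and take $C$ sufficiently large in terms of these numbers and the constants of Lemma 1.

*Step 1: a null space inequality at every scale.* Let $m_j=M-k_j$, and define the real number $s_j$ by $C\varphi(s_j)=2m_j$. Then $K_j\le s_j\le2M/C\le N/e$.

The lowest nonempty octave has $k_j+K_j=K$. Hence $m\ge(C-1)\varphi(1)$, and every $s_j\ge1$. Also $m_{j+1}-m_j=K_{j+1}\le m_{j+1}/C$. By (6), for large $C$,

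$$1\le s_j\le s_{j+1}\le\theta s_j\le2s_j.\tag{8}$$

Let $r_j=\lceil s_j\rceil$ and $\rho_j(\mathbf h)=\|\mathbf h\|_{[r_j]}$. Summing over the octaves at or below $j$ gives

$$\|\mathbf x^*_{U_j^c}\|_p^p\le Bs_j2^{jp},\qquad\|\mathbf x^*_{U_j^c}\|_1\le2s_j2^j.\tag{9}$$

For the higher octaves,

$$\sum_{i\in U_j}\Big(\frac{2^j}{|x_i^*|}\Big)^{1-p}\le\sum_{l\ge1}\theta^ls_j\,\theta^{-2(l-1)}\le Bs_j.\tag{10}$$

After division by $B$, the summands on the left lie in $[0,1]$ and total at most $r_j$. Therefore every $\mathbf h$ satisfies

$$\sum_{i\in U_j}\Big(\frac{2^j}{|x_i^*|}\Big)^{1-p}|h_i|\le B\rho_j(\mathbf h).\tag{11}$$

Since $\varphi(r_j)\le2\varphi(s_j)=4m_j/C$, Lemma 1 applies to each pair $(U_j,r_j)$. Distinct pairs have distinct integers $m_j\ge m$. The total failure probability is thus at most $\sum_{n\ge m}e^{-c_\eta n}\le e^{-c'm}$, with $c'=c_\eta/2$. Outside this event, for all $j$ and all $\mathbf h\in\Omega-\mathbf x^*$,

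$$\rho_j(\mathbf h)\le\eta\|\mathbf h_{U_j^c}\|_1+\nu_j,\qquad\nu_j=6\varepsilon\sqrt{r_j/m_j}.\tag{12}$$

The inequality $\varphi\big(a/(2\log(eN/a))\big)\le a$, used with $a=2m/C$, gives $s_j\ge m/(C^2\log(eN/m))$. With $C'=9C/\eta$, it follows that

$$\nu_j\le\eta s_j2^j\qquad\text{whenever }2^j\ge\sigma_*.\tag{13}$$

The rest of the proof is deterministic. Throughout, $\sigma=2^j\ge\sigma_*$.

*Step 2: points with a low objective are close to the signal.* We claim that every $\mathbf x^*+\mathbf h\in\Omega$ satisfies

$$J_\sigma(\mathbf x^*+\mathbf h)-J_\sigma(\mathbf x^*)\le(4B+292)s_j\sigma^p\quad\Longrightarrow\quad\rho_j(\mathbf h)\le s_j\sigma.\tag{14}$$

Let $l\ge j$ be the smallest integer with $\rho_l(\mathbf h)\le s_l2^l$. It exists because $\rho_l(\mathbf h)\le\sqrt N\|\mathbf h\|_2$. Suppose that $l>j$, and put $\tau=2^l$. By minimality and (8),

$$\rho_l(\mathbf h)\ge\rho_{l-1}(\mathbf h)>s_l\tau/4.$$

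Thus (12) and (13) give $\|\mathbf h_{U_l^c}\|_1\ge(1/(4\eta)-1)s_l\tau$.

Since $\rho_l(\mathbf h)\le s_l\tau$, fewer than $r_l$ magnitudes exceed $\tau$, and they total at most $s_l\tau$. For $t\le\tau$ we have $F_\sigma(t)\ge t\tau^{p-1}/2$. Consequently

$$\sum_{i\notin U_l}F_\sigma(|h_i|)\ge\Big(\frac1{8\eta}-1\Big)s_l\tau^p.$$

Outside $U_l$, subadditivity gives

$$F_\sigma(|x_i^*+h_i|)-F_\sigma(|x_i^*|)\ge F_\sigma(|h_i|)-2|x_i^*|^p.$$

On $U_l$, the same difference is at least $-|x_i^*|^{p-1}|h_i|$, because $F_\sigma(t)/t$ is non-increasing and at most $t^{p-1}$. Summing and using (9) and (11), we obtain

$$J_\sigma(\mathbf x^*+\mathbf h)-J_\sigma(\mathbf x^*)\ge\Big(\frac1{8\eta}-1-3B\Big)s_l\tau^p=(4B+299)s_l\tau^p.$$

This contradicts the hypothesis of (14). Hence $l=j$.

*Step 3: the weighted program.* Suppose that $\rho_j(\tilde{\mathbf x}-\mathbf x^*)\le s_j\sigma$. Let $\mathbf x^*+\mathbf h$ solve (4), and put $w_i=\sigma^{1-p}F'_\sigma(|\tilde x_i|)\le1$.

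The set $E=\{i:|\tilde x_i-x_i^*|>\sigma\}$ has fewer than $r_j$ elements. By (3), $w_i\ge1/9$ outside $U_j\cup E$, and $w_i\le(\sigma/|x_i^*|)^{1-p}$ on $U_j\setminus E$. Comparing with the feasible point $\mathbf x^*$ and using (11),

$$\sum_{i\notin U_j}w_i|h_i|\le\sum_{i\in U_j}w_i|h_i|+2\|\mathbf x^*_{U_j^c}\|_1\le(B+1)\rho_j(\mathbf h)+2\|\mathbf x^*_{U_j^c}\|_1.$$

Adding the coordinates in $E$ gives

$$\|\mathbf h_{U_j^c}\|_1\le(9B+10)\rho_j(\mathbf h)+18\|\mathbf x^*_{U_j^c}\|_1.$$

Since $(9B+10)\eta\le1/2$, inequalities (12), (13) and (9) imply

$$\|\mathbf h_{U_j^c}\|_1\le\nu_j/\eta+36\|\mathbf x^*_{U_j^c}\|_1\le73s_j\sigma.\tag{15}$$

*Step 4: induction along the path.* Write $\mathbf h^{(j)}=\mathbf x^{(j)}-\mathbf x^*$. We prove that

$$\|\mathbf h^{(j)}_{U_j^c}\|_1\le73s_j2^j,\qquad\rho_j(\mathbf h^{(j)})\le74\eta s_j2^j\le s_j2^j.\tag{16}$$

The second bound follows from the first by (12) and (13). The first holds at $j_0+1$ by Definition 2.

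Assume (16) at $j+1$. Concavity, (3), (11) and (8) give

$$\begin{aligned}J_\sigma(\mathbf x^{(j+1)})-J_\sigma(\mathbf x^*)&\le\sum_iF'_\sigma(|x_i^*|)\,|h_i^{(j+1)}|\\&\le\sigma^{p-1}(73+B)s_{j+1}\cdot2\sigma\le(4B+292)s_j\sigma^p.\end{aligned}$$

The point $\tilde{\mathbf x}$ has no larger objective, so (14) applies to it. Step 3 then proves (16) at $j$.

*Step 5: conclusions.* By (16), the $r_j$ largest entries of $\mathbf h^{(j)}$ have squared norm at most $s_j\sigma^2$, and all other entries have magnitude at most $\sigma$. Splitting the other entries between $U_j$ and its complement gives

$$\|\mathbf h^{(j)}\|_2^2\le(K+74s_j)\sigma^2.$$

Since $s_j\le2M/(C\log(eN/M))$, part 1) follows for $C\ge148$.

Under the assumptions of part 2), $\nu_j=0$ and $\mathbf x^*_{U_j^c}=\mathbf 0$. The first inequality in (15), followed by (12), gives $\mathbf h^{(j)}=\mathbf 0$.

For part 3), let $\mathbf x\in\Omega$ satisfy $\|\mathbf x\|_p^p\le\|\mathbf x^*\|_p^p$. For $t>0$ we have $t^p-F_\sigma(t)\le\sigma t^{p-1}$. When $\sigma$ is below every nonzero $|x_i^*|$, (10) therefore gives

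$$J_\sigma(\mathbf x)\le\|\mathbf x^*\|_p^p\le J_\sigma(\mathbf x^*)+Bs_j\sigma^p.$$

By (14), $\rho_j(\mathbf x-\mathbf x^*)\le s_j2^j$. Letting $j\to-\infty$ shows that $\mathbf x=\mathbf x^*$. □

To justify Remark 3, note that (16) at $j+1$ directly gives $\rho_j(\mathbf h^{(j+1)})\le296\eta s_j2^j\le s_j2^j$. When $\tilde{\mathbf x}=\mathbf x^{(j+1)}$, Step 3 thus applies without Step 2. After normalization, both sets of weights in that remark satisfy the bounds (3) with $p=1/2$.

### 4.2. Proof of Theorem 2

*Proof.* We replace one octave of the signal by a cheaper combination of other columns. The construction is a fixed-vector version of the quotient property in [22]. Choose $c\le1$ with $(24/p)(2c)^{p/2}\le1/60$, and then choose $C_0$ sufficiently large.

*Choice of the octave.* Let $j$ be the highest nonempty octave with $M\le k_j+c\varphi(K_j)$. Adding rows only shrinks the feasible set, so we may assume

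$$M=k_j+n,\qquad n=\lfloor c\varphi(K_j)\rfloor.$$

Put $m_l=M-k_l$. Every nonempty octave $l>j$ has $c\varphi(K_l)<m_l$, and hence $K_l\le m_l/(c\log(eC_0))$. For large $C_0$ this gives $m_l\le\theta^{1/2}m_{l-1}$ for all $l>j$. The nonempty octaves therefore satisfy $\varphi(K_l)\le\theta^{(l-j)/2}\varphi(K_j)$, and (6) yields $K_l\le\theta^{l-j}K_j$.

Write $U=U_j$, $S=W_j$ and $\tau=2^j$. Summing as in (10), and using the definition of $W_j$,

$$\sum_{i\in U}|x_i^*|^{p-1}\le BK_j\tau^{p-1},\qquad\|\mathbf x_S^*\|_2^2\le K_j\tau^2,\qquad\|\mathbf x_S^*\|_p^p>\tfrac12K_j\tau^p.\tag{17}$$

*Matching the projected measurements.* Project the columns outside $U$ onto the orthogonal complement of the span of $\mathbf A_U$. In an orthonormal basis they become independent standard Gaussian vectors in $\mathbb R^n$, independent of $\mathbf A_U$. The projection $\mathbf r_0$ of $\mathbf A\mathbf x_S^*$ satisfies $\mathbb E\|\mathbf r_0\|_2^2\le nK_j\tau^2$. Put

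$$\mu=\tfrac12\log(eN/K_j),\qquad\kappa=\frac{\mu}{4\mu+n}.$$

Then $n\le2c\mu K_j$ and $1/\kappa\le6K_j$.

Perform $\lceil4\mu+n\rceil$ steps, indexed by $t=0,1,\ldots$. At step $t$, inspect $\lceil e^\mu\rceil$ fresh projected columns outside the support of $\mathbf x^*$. Select the first whose inner product with $\mathbf r_t/\|\mathbf r_t\|_2$ lies in $[\sqrt\mu,2\sqrt\mu]$. Subtract it from $\mathbf r_t$ with coefficient $\kappa\|\mathbf r_t\|_2/\sqrt\mu$. If no column qualifies, or if $\mathbf r_t=\mathbf 0$, do nothing.

For large $\mu$, each column qualifies with probability at least $e^{-\mu}$, so a selection occurs with probability at least $1/2$. Given a selection, the squared residual is multiplied in expectation by at most

$$1-2\kappa+\kappa^2(4\mu+n)/\mu=1-\kappa.$$

Hence $\mathbb E\|\mathbf r_t\|_2^2\le(1-\kappa/2)^tnK_j\tau^2$. Let $\mathbf v'$ collect the selected coefficients. Jensen's inequality and summation of geometric series give

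$$\mathbb E\|\mathbf v'\|_p^p\le\frac4p\kappa^{p-1}\Big(\frac{nK_j}{\mu}\Big)^{p/2}\tau^p\le\frac{K_j\tau^p}{60},\qquad\mathbb E\|\mathbf v'\|_2^2\le2K_j\tau^2.\tag{18}$$

Represent the final residual by the minimum norm combination $\mathbf v''$ of $2n+1$ further fresh columns. There are enough columns, since we use $O(\mu e^\mu K_j)$ of them and $N-K\ge N/2=K_je^{2\mu-1}/2$.

An $a\times b$ standard Gaussian matrix $\mathbf H$ with $a\ge b+2$ has $\mathbb E(\mathbf H^{\mathsf T}\mathbf H)^{-1}=\mathbf I/(a-b-1)$. Thus $\mathbb E\|\mathbf v''\|_2^2\le e^{-\mu/2}K_j\tau^2$. By Hölder's and Jensen's inequalities, for large $C_0$,

$$\mathbb E\|\mathbf v''\|_p^p\le6\mu e^{-p\mu/4}K_j\tau^p\le K_j\tau^p/60.\tag{19}$$

*Correction on $U$.* Let $\mathbf v=\mathbf v'+\mathbf v''$. There is a unique $\mathbf z$ supported on $U$ with $\mathbf A\mathbf z=\mathbf A(\mathbf x_S^*-\mathbf v)$.

The vector $\mathbf v$ depends only on the projected columns. Given these columns and $\mathbf A_U$, the restriction of $\mathbf z$ to $U$ is centered Gaussian with covariance $\|\mathbf x_S^*-\mathbf v\|_2^2(\mathbf A_U^{\mathsf T}\mathbf A_U)^{-1}$. The two factors are independent, so $\mathbb Ez_i^2\le4K_j\tau^2/(n-1)$. By (17), for large $C_0$,

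$$\mathbb E\sum_{i\in U}|x_i^*|^{p-1}|z_i|\le2B\sqrt{K_j/(n-1)}\,K_j\tau^p\le K_j\tau^p/60.\tag{20}$$

The point $\mathbf x=\mathbf x^*-\mathbf x_S^*+\mathbf v+\mathbf z$ is feasible. By concavity and (17),

$$\|\mathbf x\|_p^p-\|\mathbf x^*\|_p^p<-\tfrac12K_j\tau^p+\|\mathbf v\|_p^p+\sum_{i\in U}|x_i^*|^{p-1}|z_i|.$$

By (18)–(20), the last two terms have total expectation at most $K_j\tau^p/20$. Markov's inequality makes the right side negative with probability at least $9/10$. □

### 4.3. Proof of Theorem 3

*Proof.* Let $K_j$ and $k_j$ now refer to $\mathbf u^*=\mathbf D\mathbf x^*$. Let $R_j$ count its nonzero entries of magnitude at most $2^j$, so that $M-k_j\ge m+R_j$. We verify that $M\ge M_C(\mathbf u^*)$.

Put $q=1-1/\lambda$. The choice of $L$ gives $q^L\le m/(m+K)$. For $0\le b<L$,

$$\Pr\{b_i=b\}=\frac1\lambda\Big(\Pr\{b_i\ge b\}+\frac{q^L}{1-q^L}\Big)\le\frac1\lambda\Big(\Pr\{b_i\ge b\}+\frac mK\Big).$$

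For other integers $b$, the final bound is trivial. Scaling moves entry $i$ down by exactly $b_i$ octaves. Summing over the support therefore gives, whatever the amplitudes of $\mathbf x^*$,

$$\mathbb EK_j\le(\mathbb ER_j+m)/\lambda.\tag{21}$$

A sum $X$ of independent indicators satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. So, except with probability $2e^{-m/\lambda}$,

$$K_j\le2\mathbb EK_j+m/\lambda\qquad\text{and}\qquad R_j\ge\tfrac12\mathbb ER_j-m/\lambda.$$

Together with (21), these give $K_j\le7(m+R_j)/\lambda$. For large $C_1$ and $K_j>0$, it follows that

$$C\varphi(K_j)\le7C(m+R_j)\frac{\log(eN/m)+\log\lambda}{\lambda}\le m+R_j\le M-k_j.$$

Only a deterministic set of at most $KL$ octaves can be occupied. Since $\mathbf G$ is independent of $\mathbf D$, the conclusions of Theorem 1 hold for $\mathbf u^*$ except with probability $2KLe^{-m/\lambda}+e^{-c'm}$. This is at most $1/N$ for large $C_2$. If the sparsity is below $K$, the noise floor and the error bound in Theorem 1 only decrease.

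Part 1) follows because every diagonal entry of $\mathbf D$ exceeds $2^{-L}$.

For part 2), write $\Lambda=\log(eN/m)$ and $\beta=M/m=1+K/m$. We have $K\Lambda/m\le\beta^\Lambda$ and $\Lambda/\log(eN/M)\le\beta$. At the stopping stage, Theorem 1 gives

$$\|\mathbf u^{(j)}-\mathbf u^*\|_2\le2C'\varepsilon\Big[\beta\Big(\frac{K\Lambda}m+\frac{\beta\Lambda}{\log(eN/M)}\Big)\Big]^{1/2}\le3C'\beta^{2\Lambda}\varepsilon.$$

Multiplying by $\|\mathbf D^{-1}\|_2\le2^{L-1}\le\beta^{C_1\Lambda}$ completes the proof. □

## 5. CONCLUSION

Continuation supplies the initialization that the local optimality of $\ell_p$ minimization calls for. For a fixed signal, Gaussian measurements and large $N/K$, arbitrary local descent and global minimization require the same number of measurements, up to the constant in (5). With randomly scaled columns, $K+O(\log^2N)$ measurements suffice with high probability for any fixed signal.

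These guarantees are not uniform over signals, and without scaling they do not improve the order of the $\ell_1$ bound for equal magnitudes. The best constant in (5), and the least noise amplification possible when $M-K=o(K)$, are not determined here.

## 6. REFERENCES

[1] B. Natarajan, "Sparse approximate solutions to linear systems," *SIAM Journal on Computing*, vol. 24, no. 2, 1995.

[2] D. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *Journal of the American Mathematical Society*, vol. 22, no. 1, 2009.

[3] L. Chen and Y. Gu, "Local and global optimality of LP minimization for sparse recovery," *IEEE International Conference on Acoustics, Speech and Signal Processing*, 2015.

[4] S. Foucart and M. Lai, "Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$," *Applied and Computational Harmonic Analysis*, vol. 26, no. 3, 2009.

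[5] M. Wang, W. Xu, and A. Tang, "On the performance of sparse recovery via $\ell_p$-minimization ($0\le p\le1$)," *IEEE Transactions on Information Theory*, vol. 57, no. 11, 2011.

[6] R. Chartrand and W. Yin, "Iteratively reweighted algorithms for compressive sensing," *IEEE International Conference on Acoustics, Speech and Signal Processing*, 2008.

[7] E. Candès, M. Wakin, and S. Boyd, "Enhancing sparsity by reweighted $\ell_1$ minimization," *Journal of Fourier Analysis and Applications*, vol. 14, no. 5-6, 2008.

[8] I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk, "Iteratively reweighted least squares minimization for sparse recovery," *Communications on Pure and Applied Mathematics*, vol. 63, no. 1, 2010.

[9] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, "Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm," *IEEE Transactions on Information Theory*, vol. 61, no. 9, 2015.

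[10] L. Zheng, A. Maleki, H. Weng, X. Wang, and T. Long, "Does $\ell_p$-minimization outperform $\ell_1$-minimization?" *IEEE Transactions on Information Theory*, vol. 63, no. 11, 2017.

[11] K. Morita and M. Ohzeki, "Sparse signal recovery using log-sum regularization and adaptive smoothing," arXiv:2605.10626, 2026.

[12] Y. Wang and W. Yin, "Sparse signal reconstruction via iterative support detection," *SIAM Journal on Imaging Sciences*, vol. 3, no. 3, 2010.

[13] D. Wipf, B. Rao, and S. Nagarajan, "Latent variable Bayesian models for promoting sparsity," *IEEE Transactions on Information Theory*, vol. 57, no. 9, 2011.

[14] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Physical Review X*, vol. 2, 021005, 2012.

[15] D. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Transactions on Information Theory*, vol. 59, no. 11, 2013.

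[16] A. Fletcher, S. Rangan, and V. Goyal, "Ranked sparse signal support detection," *IEEE Transactions on Signal Processing*, vol. 60, no. 11, 2012.

[17] E. Price and D. Woodruff, "Applications of the Shannon-Hartley theorem to data streams and sparse recovery," *IEEE International Symposium on Information Theory*, 2012.

[18] M. Rudelson and R. Vershynin, "Hanson-Wright inequality and sub-gaussian concentration," *Electronic Communications in Probability*, vol. 18, no. 82, 2013.

[19] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *Journal of Complexity*, vol. 26, no. 6, 2010.

[20] E. Candès, "The restricted isometry property and its implications for compressed sensing," *Comptes Rendus Mathematique*, vol. 346, no. 9-10, 2008.

[21] A. Bandeira, K. Scheinberg, and L. N. Vicente, "On partial sparse recovery," arXiv preprint, 2013.

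[22] R. Saab and Ö. Yilmaz, "Sparse recovery by non-convex optimization - instance optimality," *Applied and Computational Harmonic Analysis*, vol. 29, no. 1, 2010.
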